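# How Much Merging Does It Take to Prevent Equivalence Attacks?

Claude

*Autonomous unpublished manuscript*

***Abstract*—He, Barman and Naughton prevent equivalence attacks on a republished $m$-invariant table by merging all partitions that share a signature. We ask how much merging is needed. We consider one signature, fixed privacy parameters $m$ and $e$, and updates that replace records by new records with the same sensitive values. For a series that never ends, no regrouping helps: under single replacements, keeping $p$ partitions takes exactly $m\lceil p(e-1)/m\rceil$ counterfeits. Finite series behave differently, even with a constant number of counterfeits. Partitions of bounded size can protect a table for any polynomial number of updates, and not for longer. For a series of $N$ records, partitions of size $O(\log N\log\log N)$ always suffice, and size $\Omega(\log N)$ is necessary for some table size. The constructions exclude inference with certainty, which is the original definition, and we do not claim that they are practical.**

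## I. Introduction

A table that is published after every update leaks more than any one of its releases. The $m$-invariance principle [17] keeps each record in partitions with a fixed set of $m$ sensitive values, called its signature. He, Barman and Naughton [6] showed that this still permits an *equivalence attack*, in which the adversary deduces that two disjoint sets of records carry the same values. To exclude such attacks on sets of fewer than $e$ records, they merge all partitions with the same signature into one *bucket*. They then add counterfeits until a graph built from the releases has no small cut.

Merging is a drastic step, since the bucket may be the whole table. It is justified in [6] by the failure of partitions with exactly $m$ records. One can keep partitions of size $s$ by treating each as a bucket of its own, but a table of $n$ records then needs on the order of $en/s$ counterfeits. The following example suggests a third option.

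| Release | First partition | Second partition |
|---|---|---|
| $T_1$ | Alice, Bob, Chris, Dan | Ellen, Frank, Greg, Harry |
| $T_2$, in place | Ian, Bob, Chris, Dan | Jane, Frank, Greg, Harry |
| $T_2$, regrouped | Ian, Frank, Chris, Dan | Jane, Bob, Greg, Harry |

TABLE I: Two ways to publish an update. Each partition has two cancer and two flu records.

In Table I, Alice and Ellen leave, and Ian and Jane arrive. If the newcomers take the vacant places, the adversary learns that Alice and Ian have the same disease. If Bob and Frank also trade partitions, no two people can be shown to share a disease (Example 1). Regrouping has prevented the attack without merging and without counterfeits.

We determine how long this can continue. We study one bucket under *replacement streams*, in which each update replaces a batch of records by new records with the same values. The parameters $m$ and $e$ are fixed, and the publisher must be safe on every stream.

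- **Regrouping cannot work forever.** Under single replacements, the least number of counterfeits that sustains $p$ partitions indefinitely is exactly $m\lceil p(e-1)/m\rceil$ (Theorem 1). Treating each partition as its own bucket is therefore optimal in the long run.
- **Bounded partitions last for polynomially many updates.** For every $c$, partitions of constant size and a constant number of counterfeits protect a table of $n$ records until $n^c$ records have appeared (Theorem 5). Any fixed bounds on partition size and counterfeits fail on large tables after polynomially many releases (Theorem 2).
- **Nearly logarithmic partitions always suffice.** With a constant number of counterfeits, size $O(\log N\log\log N)$ suffices for streams of $N$ records (Theorem 4). Size $\Omega(\log N)$ is necessary for some table size (Theorem 3).

Both finite constructions need no counterfeits at all if every batch has at least $e$ records. As in [6], the adversary sees only the releases and succeeds only by reaching certainty.

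## II. Related Work

Serial publishing has mostly been studied as the problem of hiding the value of one record [3], [5], [17]. Riboni and Bettini [12] consider correlations between releases that become harmful once some records are compromised. The closest work is [6], whose attack and release format we adopt. That format builds on Anatomy [16], which publishes the members and the value counts of each partition. We know of no earlier bound on the partition size needed against equivalence attacks, beyond the failure of size $m$ noted in [6].

Statistical database security asks what can be deduced from exact sums over small sets [4], [9]. There the user chooses the sets. Here the publisher chooses them, but must cover the whole table in every release.

Our proofs borrow several ideas. Theorem 3 uses the bound on Boolean vectors in a subspace associated with Odlyzko [11]. Lemma 4 follows the second-moment analysis of summation by shuffling, due to Ishai et al. [8] and refined by Balle et al. [1]. Their shares lie in a finite group, whereas ours are vectors of sensitive values that must balance exactly. Lemma 5 combines Wagner's block-by-block cancellation [14] with absorption [13]. For zero-sum partitions of subsets of finite groups, see Müyesser and Pokrovskiy [10].

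## III. Preliminaries

Fix $m,e\ge2$. Implied constants may depend on them. The sensitive values are $[m]=\{1,\dots,m\}$, and a set of records is *balanced* if it contains each value equally often. We write $\chi_A$ for the indicator vector of $A$.

**Definition 1.** *A **replacement stream** starts with a balanced table of $n$ records. Each update deletes a nonempty batch and inserts new records with the same multiset of values. Values never change and deleted records never return. The **length** of the stream is the total number of its records.*

At the start and after each update, a *publisher* may add or remove counterfeits. It then divides all present records into balanced partitions and releases their membership. Publishers are online and deterministic unless stated otherwise. Fixing the coins extends our lower bounds to randomized publishers that never fail. A publisher is *local* if it leaves unchanged every partition from which nothing is deleted.

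**Definition 2.** *A **world** assigns values to all records of the series so that every released partition is balanced. A **short vector** is a nonzero integer vector $z$, indexed by records, with $\sum_u z_u=0$ and $\|z\|_1\le2(e-1)$. It **holds** in an assignment $w$ if $\sum_{u:w(u)=\alpha}z_u=0$ for every value $\alpha$. The series is **safe** if no short vector holds in every world.*

The positive and negative parts of $z$ are the two multisets of an equivalence attack. A safe series is thus an $e$-value equivalence table series in the sense of [6, Definition 6]. As in [6], counterfeits count as records.

**Example 1.** *Take $e=2$ and the regrouped release of Table I, and write the diseases as $\pm1$. Choose the values of Bob, Frank, Chris and Greg freely. Give Alice and Jane the opposite of Bob, Ellen and Ian the opposite of Frank, Dan the opposite of Chris, and Harry the opposite of Greg. These worlds separate every pair except Alice–Jane and Ellen–Ian. The world in which exactly Chris, Dan, Ellen, Greg and Jane have value $+1$ separates those two pairs.*

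We often use the following observation.

> $(*)$ If $z_u\ne z_v$ and $w(u)\ne w(v)$, then $z$ cannot hold both in $w$ and in $w$ with these two values exchanged.

A *step* replaces a set $D$ of present records by a set $B$ of new ones with the same multiset of values.

**Lemma 1.** *Consider a step with $|B|\ge e$, and a set $\mathcal W$ of assignments that each give $B$ and $D$ the same multiset. Suppose no short vector on the earlier records holds throughout $\mathcal W$. Then no short vector that is constant on $B$ does.*

*Proof.* Suppose $z$ is short, holds throughout $\mathcal W$, and equals $a$ on $B$. Then $z'=z-a(\chi_B-\chi_D)$ is supported on earlier records, sums to zero and holds throughout $\mathcal W$. Also $\|z'\|_1\le\|z\|_1$. Hence $z'=0$, which gives $a\neq 0$ and $\|z\|_1\ge2e$, a contradiction. ∎

The next lemma is a direct form of the guarantee that [6] obtains from minimum cuts.

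**Lemma 2.** *Start with one partition, or with several of size at least $e$. If each step replaces at least $e$ records within one partition, the series is safe.*

*Proof.* Let $\mathcal W$ consist of the assignments that balance the initial partitions and give each $B$ the values of its $D$ in some order. These are worlds. We show by induction that no short vector holds in all of them.

Initially, a nonzero vector with sum zero that is constant on each partition has norm at least $2e$. So a short vector differs on two records of one partition, and $(*)$ applies.

For a step, Lemma 1 lets us assume $z_u\ne z_v$ for some $u,v\in B$. By induction, two records of $D$ have different values in some assignment. These values can be given to $u,v$ in either order, so $(*)$ applies again. ∎

We cite two standard results. By Hoeffding's inequality [7], a sum of $k$ independent $[0,1]$-valued variables, or a hypergeometric variable with $k$ draws, deviates from its mean by at least $t$ in a given direction with probability at most $\exp(-2t^2/k)$.

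For the local limit theorem [2, Chapter 5], let $V\in\mathbb Z^d$ be a bounded random vector with covariance $\Sigma$, such that the differences of its possible values generate $\mathbb Z^d$. Put $\kappa(V)=(2\pi)^{-d/2}(\det\Sigma)^{-1/2}$. Then every point probability of a sum of $k$ independent copies is at most $(1+o(1))\kappa(V)k^{-d/2}$. At points within $O(1)$ of the mean, this estimate is an equality.

## IV. Limits of Regrouping

### A. Series that never end

Call a partition *light* if it contains a real record and at most $e-2$ counterfeits.

**Lemma 3.** *Suppose that, on tables of size $n$, every release of a publisher has at least $r$ light partitions. Then it is unsafe on some finite stream with batch size $r$. If it uses partitions of size at most $s\le n$ and at most $K$ counterfeits per release, then $(n^s+1)^{s(K+r)}$ releases suffice.*

*Proof.* Order the real records by insertion time, breaking ties once and for all. The *head* of a light partition is its youngest real record. After each release, the stream replaces the $r$ youngest heads.

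In release $t$, let $a_t$ be the oldest of these heads and $\Pi_t$ its partition. Let $j_t$ count the present real records older than $a_t$. These $j_t$ records survive the update, and they include all other real members of $\Pi_t$.

The *profile* of $\Pi_t$ consists of those other real members together with its number of counterfeits. Suppose that $j_t$ takes at most $d$ values, and that at most $Q$ profiles can be formed from a fixed set of fewer than $n$ records. We can always take $d=n$ and $Q=e2^n$.

Under the bounds $s$ and $K$ we can take $Q=n^s\ge sn^{s-1}$ and $d=s(K+r)$. To justify this $d$, note that a real record younger than $a_t$ lies either in one of at most $K$ partitions containing a counterfeit, or in the partition of one of the other $r-1$ chosen heads.

Every sequence of length $(Q+1)^d$ with at most $d$ values has an interval whose minimum is attained at least $Q+1$ times. Indeed, if the overall minimum occurs at most $Q$ times, deleting its occurrences leaves an interval of length at least $(Q+1)^{d-1}$ with fewer values, and we induct.

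Take such an interval for $(j_t)$, with minimum $j$. The $j$ oldest real records stay the same throughout it. Hence two times $t<t'$ at which the minimum is attained give the same profile.

The partitions $\Pi_t$ and $\Pi_{t'}$ have equal size, so $z=\chi_{\Pi_t}-\chi_{\Pi_{t'}}$ holds in every world. It is nonzero because $a_t\notin\Pi_{t'}$. Its norm is at most $2+2(e-2)$, so it is short. ∎

The resulting attack is of the simplest kind: it compares two partitions.

**Theorem 1.** *Let $n\ge mp$. Consider publishers that are safe on all streams with table size $n$ and batch size one, and that always release at least $p$ partitions containing real records. The least possible bound on their number of counterfeits per release is $m\lceil p(e-1)/m\rceil$.*

*Proof.* The number of counterfeits in a release is a multiple of $m$, because the table is balanced with and without them. Under any smaller bound it is therefore below $p(e-1)$. Some partition is then light, and Lemma 3 applies with $r=1$.

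Conversely, list $m\lceil p(e-1)/m\rceil$ counterfeits with values in cyclic order. Cut the list into $p$ runs of length at least $e-1$. Value counts within a run differ by at most one. So each run can be completed to a balanced partition by a nonempty set of real records with distinct values, and $n\ge mp$ ensures that there are enough. The remaining real records are balanced and join the first partition.

Keep these partitions fixed. Whenever a partition loses a real record, replace all its counterfeits too. Lemma 2 gives safety, for batches of any size. ∎

### B. Series of finite length

**Theorem 2.** *Let $r\ge1$ and $n\ge s(K+r)$. A publisher with partitions of size at most $s$ and at most $K$ counterfeits per release is unsafe within $(n^s+1)^{s(K+r)}$ releases, on some stream with table size $n$ and batch size $r$.*

*Proof.* At least $K+r$ partitions contain real records, so at least $r$ contain no counterfeit. Apply Lemma 3. ∎

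For a lower bound in terms of the length alone, a rank argument is stronger.

**Theorem 3.** *Let $s$ be a multiple of $m$. Suppose a publisher with partitions of size at most $s$ is safe on all streams with table size $n$, batch size $r$ and length at most $N$.*

*(a) If it uses at most $K$ counterfeits per release and $n=s(K+r)$, then $N<2^{s(K+r)}+r$.*

*(b) If it is local, uses no counterfeits and $n\ge rs$, then $N<n+2^{(r+1)s}$.*

*Proof.* (a) Every release has $r$ partitions without counterfeits. Replace one record from each, and repeat until more than $2^n$ real records have appeared. The length is at most $2^n+r$.

For a real record $u$, let $f_u$ be the function on worlds that indicates $w(u)=1$. The sum of $f_u$ over a partition without counterfeits is a positive constant. Let $\mathcal V$ be the span of the $f_u$ for the $n$ real records of the last release. Then $\mathcal V$ contains the constants.

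Each deleted record was the only one deleted from its partition. Its function is therefore a constant minus functions of records in the next release. By backward induction, every $f_u$ lies in $\mathcal V$.

An element of $\mathcal V$ is determined by its values at $\dim\mathcal V\le n$ suitably chosen worlds. So $\mathcal V$ contains at most $2^n$ Boolean functions, and $f_u=f_v$ for two distinct real records. The set of worlds is closed under permutations of $[m]$. Hence $w(u)=w(v)$ in every world, and the series is unsafe.

(b) Choose a union $U$ of initial partitions with $rs\le|U|<(r+1)s$. Make all deletions in $U$, and add the new records to it. By locality, $U$ remains a union of at least $r$ partitions. The argument of (a), applied within $U$, gives an unsafe stream of length at most $n-|U|+2^{|U|}+r\le n+2^{(r+1)s}$. ∎

For fixed $K$ and $r$, a publisher that handles every table size thus needs $s=\Omega(\log N)$. A local publisher without counterfeits needs $s=\Omega(\min\{n,\log N\})$ at every table size $n\le N/2$.

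## V. Label-Based Anonymization

Our publishers maintain $q$ alternative worlds. Each record receives a permanent *label* in $[m]^q$, which lists its values in these worlds. The series is safe if every partition is balanced in each of the $q$ worlds and no short vector holds in all of them. The difficulty is that the stream can react to the partitions, and might drive the labels into a position where no safe continuation exists.

### A. States

Let $M\ge2$ bound the total number of records, including counterfeits. Set

$$\eta=(2m)^{-2e},\qquad \gamma=\eta/16,\qquad R=(2M+1)^{2e},\qquad q=\lceil\gamma^{-1}\log_2(16R^2)\rceil .$$

There are at most $R$ short vectors, and $q=\Theta(\log M)$.

Present records occupy *slots*, each reserved for one true value. The slots are divided into *cells* of size $b$ or $b+m$, each balanced in the true values. We assume

$$b\ge Cq\ln q\tag{1}$$

for a sufficiently large constant $C=C(m,e)$.

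**Definition 3.** *A **state** is a matrix over $[m]$ with one row per slot and $q$ columns, in which every column is balanced on every cell. Probabilities of states refer to the uniform distribution.*

Fix a set $I$ of slots with $e\le|I|<2e$. Let $J$ be the other slots of the $h$ cells that meet $I$. Let $G$ be the group of permutations of $J$ that preserve true values. Write a state as $(x,y,y_0)$, giving its rows on $I$, on $J$ and elsewhere.

**Definition 4.** *The **$I$-class** of $(x,y,y_0)$ is the set of all states $(x',y\circ\pi,y_0)$ with $\pi\in G$. The **share** $\sigma$ of the state is the fraction of its class for which $x'=x$.*

For each $I$, the classes partition the states. A move within a class regroups the records in $J$ and supplies new labels on $I$. It can only rearrange each column of $x$.

Let $\lambda(x)$ be the probability of the rows $x$, conditional on their column histograms. This distribution is a product over columns. In each column, every rearrangement has probability at least $\eta$. Indeed, when the entries on $I$ are revealed one at a time, each takes any given value with probability at least $1/m-2e/b\ge1/(2m)$.

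### B. Regrouping leaves many choices

**Lemma 4.** *For each $I$, a random state satisfies $\sigma\le2^{3\gamma q+1}\lambda(x)$ with probability at least $1-2\cdot2^{-\gamma q}$.*

*Proof.* Condition on $y_0$ and on the column histograms of $x$. Let $X$ be the set of matrices on $I$ with these histograms, and $Y$ the set of matrices on $J$ with the complementary ones. Call a pair in $X\times Y$ *valid* if it balances every column on the $h$ cells. Then $(x,y)$ is a uniform valid pair. Define

$$g(x,y)=\Pr_{\pi\in G}[(x,y\circ\pi)\text{ is valid}],\qquad \bar g(x)=\frac1{|Y|}\sum_{y\in Y}g(x,y),$$

and put $S(y)=\sum_xg(x,y)$ and $\bar S=\sum_x\bar g(x)$. We have $\sigma=g(x,y)/S(y)$ and $\lambda(x)=\bar g(x)/\bar S$.

The probability that $y$ lies in a given $G$-orbit $O$ is $|O|S(O)/(|Y|\bar S)$, where $S(O)$ is the value of $S$ on $O$. Hence $S(y)<2^{-\gamma q}\bar S$ with probability at most $2^{-\gamma q}$. By Markov's inequality, it remains to prove

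$$\mathbb E[g(x,y)\mid x]\le2^{\gamma q+1}\bar g(x).\tag{2}$$

Fill $J$ with independent uniform values. Let $E_j$ be the event that they complete column $j$ of $x$ to a column balanced on each of the $h$ cells. Let $E_j^\pi$ be the event that they do so after applying $\pi$. Let $F_j$ be the event that their total histogram is the required one. Columns are independent given $x$, so

$$\bar g(x)=\prod_{j=1}^q\frac{\Pr[E_j]}{\Pr[F_j]},\qquad 
\mathbb E[g(x,y)\mid x]=\mathbb E_\pi\prod_{j=1}^q\frac{\Pr[E_j\cap E_j^\pi]}{\Pr[E_j]}.\tag{3}$$

Fix a small $\delta=\delta(m,e)>0$ and put $k=\lfloor(1-\delta)b/h\rfloor$. Call $\pi$ *mixing* if it sends at least $k$ slots from each of the $h$ cells to each of them. Each such count is a sum of $m$ hypergeometric variables, with total mean $b/h+O(1)$. So $\pi$ fails to be mixing with probability at most $\exp(-c_0b)$, for a constant $c_0>0$.

To estimate the factors in (3), fill an $h\times h$ array with independent uniform values. In histograms, omit the count of the value $m$. Let $V_0$ be the histogram of the array. Let $V_1$ consist of $V_0$ and the histograms of the first $h-1$ array rows. Let $V_2$ consist of $V_1$ and the histograms of the first $h-1$ array columns.

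Changing one entry in the last row or last column of the array shows that each $V_i$ satisfies the lattice condition of the local limit theorem. Now subtract $V_0/h$ from every row and column histogram. This change of coordinates has determinant one. It makes the total, the row part and the column part mutually uncorrelated. The last two have the same covariance matrix, so

$$\kappa(V_2)\kappa(V_0)=\kappa(V_1)^2.\tag{4}$$

If $\pi$ is mixing, $J$ contains $k$ disjoint arrays whose rows correspond to cells before the permutation and whose columns correspond to cells after it. Given the other entries, $E_j\cap E_j^\pi$ prescribes a sum of $k$ independent copies of $V_2$.

For $E_j$ and $F_j$, place all but $O(1)$ slots of $J$ in arrays whose rows correspond to cells. Given the remaining entries, these events prescribe sums of $b/h+O(1)$ copies of $V_1$ and $V_0$, within $O(1)$ of their means. As $b\to\infty$, uniformly in $x$ and in mixing $\pi$,

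$$\begin{aligned}
\Pr[E_j\cap E_j^\pi]&\le(1+o(1))\,\kappa(V_2)\,k^{-(2h-1)(m-1)/2},\\
\Pr[E_j]&=(1+o(1))\,\kappa(V_1)\,(b/h)^{-h(m-1)/2},\\
\Pr[F_j]&=(1+o(1))\,\kappa(V_0)\,(b/h)^{-(m-1)/2}.
\end{aligned}$$

By (4) and $h<2e$, we get $\Pr[E_j\cap E_j^\pi]\Pr[F_j]\le2^\gamma\Pr[E_j]^2$ once $\delta$ is small and $b$ is large. So (3) gives

$$\mathbb E[g(x,y)\mid x]\le2^{\gamma q}\bar g(x)+\exp(-c_0b).$$

Finally, $\bar g(x)\ge\prod_j\Pr[E_j]\ge b^{-emq}$, which is at least $\exp(-c_0b)$ by (1). This proves (2). ∎

### C. Surviving every stream

**Proposition 1.** *Let $\mathcal P$ be a set of states of probability at least $3/4$. Consider any adaptively chosen sequence of steps with $e\le|B|<2e$ and at most $M$ records in total. Permanent labels can be assigned online, and records moved between slots, so that the state stays in $\mathcal P$ and no short vector holds in all $q$ coordinates of the labels. A step changes only cells that contain a deleted record.*

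*Proof.* Call a state *good* if it lies in $\mathcal P$ and satisfies the following conditions.

1. No short vector on the slots holds in all columns.
2. For every $I$, at least $q/4$ columns are nonconstant on $I$.
3. For every $I$, the bound of Lemma 4 holds.

Two given slots differ in a given column with probability at least $1/2$. By Hoeffding's inequality, condition 2 fails for a given $I$ with probability at most $\exp(-q/8)$.

A short vector is nonzero on some slot and zero on another slot of the same cell. By $(*)$, it holds in all columns with probability at most $(3/4)^q$.

There are at most $R$ sets $I$ and at most $R$ short vectors. A state is therefore good with probability at least $3/4-4R2^{-\gamma q}\ge1/2$.

We next prune the good states, as one does to find a subgraph of large minimum degree. Put $\tau=1/(4R)$. Whenever the remaining states form a positive fraction less than $\tau$ of some $I$-class, discard the remaining states of that class. A class is emptied at most once, so each $I$ accounts for a loss of probability at most $\tau$. The total loss is at most $1/4$. We are left with a nonempty set $\mathcal C$ of good states that occupies at least a $\tau$ fraction of every class it meets.

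Start in $\mathcal C$. Suppose a step deletes the records in the slots $I$, and place the new records $B$ in these slots according to their true values. Call $x'$ *forbidden* if the labels $x'$ would make some short vector that is nonconstant on $B$ hold in all coordinates.

Fix such a vector. By $(*)$, in each column that is nonconstant on $I$, some rearrangement violates it. The forbidden matrices therefore have total $\lambda$-probability at most

$$R(1-\eta)^{q/4}\le R2^{-4\gamma q}.$$

By condition 3, the states of $\mathcal C$ with forbidden rows on $I$ make up at most a fraction

$$2^{3\gamma q+1}\cdot R2^{-4\gamma q}\le\frac1{8R}<\tau$$

of the current $I$-class. So the class contains a state $(x',y\circ\pi,y_0)\in\mathcal C$ with $x'$ not forbidden. Move the surviving records together with their labels according to $\pi$, and give $B$ the labels $x'$. Lemma 1 excludes the short vectors that are constant on $B$, which completes the induction. ∎

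To apply the proposition to a stream of length $N$, keep a balanced set of

$$K_0=m\lceil(e-1)/m\rceil$$

counterfeits. Enlarge any batch of size below $e$ to size $e$ by replacing some of them. Split larger batches into steps of sizes between $e$ and $2e-1$, and release only after the last step. We can then take $M=eN+K_0$. If all batches are known to have size at least $e$, the counterfeits can be omitted.

## VI. Publishing with Small Partitions

### A. Nearly logarithmic size

**Theorem 4.** *For every table size and every $N\ge3$, some local publisher is safe on all replacement streams of length at most $N$, using partitions of size $O(\log N\log\log N)$ and at most $K_0$ counterfeits per release. On streams whose batches all have size at least $e$, no counterfeits are needed.*

*Proof.* Let $b_0$ be the least multiple of $m$ that satisfies (1), so $b_0=O(\log N\log\log N)$. If there are fewer than $b_0$ slots, release one partition and use Lemma 2.

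Otherwise, divide the $n'$ slots into $\lfloor n'/b_0\rfloor$ balanced cells of as nearly equal size as possible. Their sizes lie between $b_0$ and $2b_0$. Apply Proposition 1 with $\mathcal P$ the set of all states, and release the cells. Every coordinate of the labels is a world, so the series is safe. ∎

### B. Constant size

When the length is polynomial in the table size, we use a single cell and partition it afresh in each release.

**Lemma 5.** *For every $c$ there is a constant $s=s(c,m)$ with the following property. Take $n$ slots with balanced true values, and $q\le c\ln n$ independent, uniformly random balanced columns. For large $n$, with probability at least $1-\exp(-n^{0.1})$, the slots can be divided into sets of size at most $s$ that are balanced in the true values and in every column. With this probability the division is found in polynomial time.*

*Proof.* We treat the columns in stages. Stage $i$ handles the next

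$$\ell=\left\lfloor\frac{\ln n}{10m\ln(4m^i)}\right\rfloor$$

columns, or all that remain if there are fewer. Since $\sum_i1/\ln(4m^i)$ diverges, a number of stages depending only on $c$ and $m$ suffices.

Before stage $i$, the slots are divided into *atoms* of size at most a constant $s_i$. The atoms depend only on the true values and the columns already handled, and are balanced in all of these. All but $n^{0.7}(\ln n)^{O(1)}$ atoms are *regular*, meaning that they have size $a=m^i$. Initially each atom has one slot of each true value.

The *type* of an atom lists, for each new column, its histogram minus the balanced histogram of the same size. Types add under disjoint unions, and the types of all atoms sum to zero. A type is a *unit* if in each column it is zero or of the form $\chi_{\{\alpha\}}-\chi_{\{\beta\}}$. Every atom's type is a sum of at most $s_i$ nonzero units. Cyclically shifting the values acts on types, and the $m$ shifts of any type sum to zero.

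*Counting types.* Suppose first that the new entries are independent and uniform. The regular atoms then have independent types with a common, shift-invariant distribution. There are at most $(a+1)^{m\ell}\le n^{0.1}$ possible types.

In one column, the balanced histogram is the most likely one, so it has probability at least $(a+1)^{-m}$. Changing one value in it loses a factor of at most two. Every unit thus has probability at least $(4a)^{-m\ell}\ge n^{-0.1}$.

By Hoeffding's inequality, the number of regular atoms of each type is within $n^{0.6}$ of its mean, except with total probability $2n^{0.1}\exp(-2n^{0.2})$. The new columns are all balanced with probability at least $(n+1)^{-m\ell}=\exp(-O(\ln^2n))$. For uniformly random balanced columns, the same estimates on the counts therefore fail with probability at most $\exp(-n^{0.2})$. Assume that they hold.

*Forming rings.* Greedily group the regular atoms into *rings*, each consisting of $m$ atoms whose types are the $m$ shifts of one type. At most $2n^{0.6}+m$ regular atoms of each type remain. Together with the irregular atoms, they form a set $L$ of $n^{0.7}(\ln n)^{O(1)}$ atoms whose types sum to zero.

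There are at least $n/(2a)$ regular atoms, so every unit $u$ occurs in at least $n^{0.8}$ rings. *Breaking* such a ring gives two pieces: one atom, of type $u$, and the union of the others, of type $-u$.

*Absorbing $L$.* We form further sets of type zero as follows.

1. Write the type of each atom in $L$ as $u_1+\dots+u_t$, with $t\le s_i$ nonzero units. Break one ring for each $u_j$, and join the atom to the pieces of types $-u_j$. The pieces of types $u_j$ remain free.
2. Suppose a free piece has a type $u$ that is nonzero in more than one column. Write $u=u'+u''$, where $u'$ is its first nonzero column. Break two rings, and join the piece to pieces of types $-u'$ and $-u''$. Pieces of types $u'$ and $u''$ become free. Repeat while possible.
3. Each free piece is now nonzero in exactly one column, and their types still sum to zero. View $\chi_{\{\alpha\}}-\chi_{\{\beta\}}$ as an arc from $\alpha$ to $\beta$. In each column, the arcs form a digraph on $[m]$ with equal in-degree and out-degree at every vertex. Split it into cycles of length at most $m$, and join the pieces of each cycle.

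This breaks at most $|L|s_i(2\ell+1)=n^{0.7}(\ln n)^{O(1)}$ rings, so the supply suffices. The unbroken rings are regular atoms for stage $i+1$. The other new atoms number $n^{0.7}(\ln n)^{O(1)}$ and have size at most $s_{i+1}=s_im^{i+2}$. This restores the invariant. A union bound over the stages finishes the proof. ∎

**Theorem 5.** *For every $c\ge1$ there is a constant $s=s(c,m,e)$ such that, for every table size $n$, some publisher is safe on all replacement streams of length at most $n^c$, using partitions of size at most $s$ and at most $K_0$ counterfeits per release. On streams whose batches all have size at least $e$, no counterfeits are needed.*

*Proof.* For bounded $n$, release one partition and use Lemma 2. For large $n$, put all slots in one cell. Here $q=O(c\log n)$, so (1) holds. Let $\mathcal P$ be the set of states that admit the division of Lemma 5. Apply Proposition 1, and release that division after each update. Every coordinate of the labels is again a world. ∎

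The publisher of Proposition 1 searches over all states. If the stream is fixed in advance, Theorem 5 has a randomized polynomial-time version. Start from a uniform state, leave survivors in their slots, and label each $B$ by rearranging each column of the deleted labels uniformly at random. The state then stays uniform. By the estimates above, the initial state or any one step fails with probability at most

$$R(3/4)^q+\exp(-q/8)+R2^{-4\gamma q}+\exp(-n^{0.1}).$$

There are at most $M\le R$ steps, so the series is safe with probability $1-o(1)$ as $n\to\infty$.

### C. Other updates

Any update sequence with at most $n/m$ present records of each value becomes a replacement stream when vacant slots are filled with counterfeits. Theorems 4 and 5 then apply, with these counterfeits added to both the length and the counterfeit budget. Without counterfeits, the theorems cannot extend to shrinking tables.

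**Proposition 2.** *Suppose a publisher uses no counterfeits, and its first release has a union $A$ of partitions such that $A$ and its complement each have at least $e$ records. Then one balanced deletion makes its series unsafe, although the merged series would be safe.*

*Proof.* Choose $u\in A$ and $v\notin A$ with the same value, and delete $D=(A\setminus\{u\})\cup\{v\}$. Both released tables are balanced in every world, so $D$ is too. Since $A$ is also balanced in every world, $u$ and $v$ always agree.

The merged series shows only that $D$ and its complement are balanced. This is safe by the initial case of Lemma 2. ∎

## VII. Conclusions

For replacement streams on one signature, the need to merge depends on how long the series runs. Under single replacements that continue forever, each partition costs $e-1$ counterfeits, up to rounding. With a constant number of counterfeits, bounded partitions last for polynomially many updates and no longer. The worst-case partition size for $N$ records is $\log N$, up to a factor of $O(\log\log N)$.

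Several questions remain. We have not closed that last factor. The constant in Theorem 5 is doubly exponential in $c$, while Theorem 2 forces only $\Omega(\sqrt c)$ for fixed $K$ and $r$. Our partitions also ignore quasi-identifiers, so we claim no gain in query accuracy. Finally, our constructions certify only logarithmically many worlds. They promise nothing against an adversary who knows some values or exploits the algorithm [15], and the partition size needed against such adversaries may be much larger.
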